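# On the exact constant in approximation by radial functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov showed that sums of $n$ radial functions approximate the Sobolev class $W^r$ in $L_2$ on the unit ball of $\mathbf R^d$ with error of order $n^{-r/(d-1)}$, as do sums of ridge functions. For all $d\ge2$ and $r>0$ we construct fixed centers for which the error is at most $(1+o(1))(\gamma_d/n)^{r/(d-1)}$. The constant is explicit: $\gamma_2=0.8079\ldots$ and $\gamma_3=1-4^{-1/3}$. It is strictly better than the constant for any fixed ridge directions. For sums whose terms are bounded by a power of $n$, we prove that no fixed centers give a smaller constant, and that asymptotically optimal centers must concentrate near the unit sphere. Under the same restriction, $\gamma_d\lambda^{d-1}$ is the critical number of centers, fixed or free, for functions of bandwidth $\lambda$.

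## 1. Introduction

Let $d\ge2$ and let $B$ be the open unit ball of $\mathbf R^d$. Functions are complex-valued. We write $\|\cdot\|$ for the norm of $L_2(\mathbf R^d)$ and for operator norms, and $\|\cdot\|_B$ for the norm of $L_2(B)$. Put
$$\operatorname{dist}(W,H)=\sup_{f\in W}\inf_{h\in H}\|f-h\|_B .$$

A function is *radial about* $a$ if it has the form $G(|x-a|)$. For a collection $A=(a_1,\dots,a_n)$ of points of $\mathbf R^d$, let $\mathcal R(A)$ consist of the sums $g_1+\dots+g_n$ with $g_i$ continuous and radial about $a_i$. For $K>0$, let $\mathcal R^K(A)$ consist of those sums for which
$$\|g_i\|_B\le n^K,\qquad i=1,\dots,n. \tag{1}$$
Let $\mathcal R^K_n$ be the union of the sets $\mathcal R^K(A)$ over all collections of $n$ points. Condition (1) excludes cancellation between superpolynomially large terms. It restricts neither the centers nor the oscillation of the profiles.

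We approximate the restrictions to $B$ of the classes
$$W^r=\{f:\|(1-\Delta)^{r/2}f\|\le1\},\qquad \mathcal E_\lambda=\{f:\|f\|\le1,\ \hat f(\xi)=0\text{ for }|\xi|>\lambda\}.$$
For integer $r$ the first class is defined by a norm equivalent to the one in [11]. Our constants refer to the present normalization.

The letters $c,C$ denote positive constants that may depend on fixed parameters, but not on $n$, $\lambda$ or the centers. The notation $O(\lambda^{-\infty})$ means $O(\lambda^{-j})$ for every $j$.

Maiorov found the order $n^{-r/(d-1)}$ first for ridge functions [10] and then for radial functions [11], with no condition such as (1). He observed that ridge functions are limits of radial functions with receding centers. He also showed that fixed centers on the unit sphere attain the same order. Further order estimates appear in [7] and, for multivariate ridge functions, in [2]. Estimates of order cannot decide whether centers on the sphere are better than centers at infinity.

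The dual problem is to recover a function from its integrals over hyperplanes or spheres. Logan [8] and Louis [9] studied the frequencies of functions invisible from finitely many directions. In the unit disc, bandwidth $\lambda$ corresponds to about $\lambda$ directions. For equispaced centers on a circle, the sampling conditions of Haltmeier [3] call for about $2\lambda$ centers. Necessary sampling conditions in terms of phase space volume are due to Landau [6] and, in semiclassical form, Stefanov [13]. Our lower bound uses their counting principle, but on a proper part of phase space. In the disc, a count over all of it would give only $\pi\lambda/4=0.785\ldots\lambda$ centers.

## 2. Main results

Define
$$F(t)=\Big(1-\frac{t^2}4\Big)_+^{\frac{d-1}2},\qquad \kappa=\max_{T>0}\frac1T\int_0^T\big(F(t)-F(2t)\big)\,dt,\qquad \gamma_d=\frac{2\kappa}{(d-1)!}. \tag{2}$$
We shall see that $\kappa<1/2$ for every $d$, and that
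$$\gamma_2=\sqrt{2-2\sin D}=0.8079\ldots\quad(D=\cos D),\qquad \gamma_3=1-4^{-1/3}=0.3700\ldots$$

**Theorem 2.1.** *Fix $d\ge2$, $r>0$ and $K\ge3$, and let $n\to\infty$.*

1. *There are collections $A_n$ of $n$ points such that*
$$\operatorname{dist}(W^r,\mathcal R(A_n))\le\operatorname{dist}(W^r,\mathcal R^K(A_n))\le(1+o(1))(\gamma_d/n)^{r/(d-1)}.$$
2. *For arbitrary collections $A_n$ of $n$ points of $\mathbf R^d$,*
$$\operatorname{dist}(W^r,\mathcal R^K(A_n))\ge(1-o(1))(\gamma_d/n)^{r/(d-1)}.$$
3. *If the bound in part 2 is asymptotically attained, then for every $\varepsilon>0$ all but $o(n)$ points of $A_n$ lie within $\varepsilon$ of the unit sphere.*

In the lower bound of the next theorem the centers may depend on the function.

**Theorem 2.2.** *Fix $d\ge2$, $K\ge3$ and $\varepsilon>0$, and let $\lambda$ be sufficiently large.*

1. *If $n\ge(\gamma_d+\varepsilon)\lambda^{d-1}$, then $\operatorname{dist}(\mathcal E_\lambda,\mathcal R^K(A))=O(\lambda^{-\infty})$ for some collection $A$ of $n$ points.*
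2. *If $n\le(\gamma_d-\varepsilon)\lambda^{d-1}$, then $\operatorname{dist}(\mathcal E_\lambda,\mathcal R^K_n)\ge c>0$.*

Let $\mathcal H(\Theta)$ be the space of sums $\sum_{\omega\in\Theta}G_\omega(x\cdot\omega)$ with continuous profiles of unrestricted size.

**Consequence 2.3.** *For the centers of Theorem 2.1(1) and arbitrary sets $\Theta_n$ of $n$ directions,*
$$\limsup_{n\to\infty}\frac{\operatorname{dist}(W^r,\mathcal R(A_n))}{\operatorname{dist}(W^r,\mathcal H(\Theta_n))}\le(2\kappa)^{r/(d-1)}<1 .$$

Condition (1) is used in all our lower bounds for radial functions, and we do not know whether it can be dropped. We also do not determine the constant for $W^r$ when the centers are free.

The proofs rest on the following picture. An oscillation at $x$ in the direction $\omega$ can be produced only by centers on the line $x+\mathbf R\omega$. Centers near the sphere can produce it from either end of a chord, so the work can be shared between two radii. Section 3 finds the best way of sharing, and Section 4 turns it into an operator inequality. In Section 5 we choose the centers one at a time so that this inequality is preserved. Section 6 exhibits a region of phase space that every center of $\mathbf R^d$ sees through a short interval of radii. The lower bounds follow in Section 7. The standard facts we use are stated in the appendix.

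Throughout, $\Lambda=\sqrt{-\Delta}$, $d\omega$ is the normalized measure on $S^{d-1}$, and
$$N=\frac{2\lambda^{d-1}}{(d-1)!}=\Big(\frac\lambda{2\pi}\Big)^{d-1}|S^{d-1}|\,|B^{d-1}|.$$
Thus $\kappa N=\gamma_d\lambda^{d-1}$.

## 3. An extremal problem for chords of the ball

Let $p$ be uniformly distributed in the unit ball $B^{d-1}$. The chord length $L=2\sqrt{1-|p|^2}$ has density $k=-F'$ on $(0,2)$, and we put $k=0$ elsewhere. For $Y\subset[0,\infty)$ define
$$e(Y)=\frac12\iint_{Y\times Y}k(t+t')\,dt\,dt'=\frac12\,\mathbf E\,|Y\cap(L-Y)| .$$
Then $e([0,T])=\int_0^T(F(t)-F(2t))\,dt$. For an interval $Y=[t_1,t_2]$ and $T=t_1+t_2$,
$$\frac{e(Y)}{|Y|}=\frac12\mathbf E\Big(1-\frac{|L-T|}{t_2-t_1}\Big)_+\le\frac12\mathbf E\Big(1-\frac{|L-T|}{T}\Big)_+=\frac{e([0,T])}T\le\kappa. \tag{3}$$
The quotient $e([0,T])/T$ tends to zero as $T\to0$ and as $T\to\infty$. So the maximum in (2) is attained, and (3) shows that $\kappa<1/2$. At a maximizer, $F(T)-F(2T)=\kappa$.

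For $d=2,3$ the function $F(t)-F(2t)$ increases on $[0,1]$. Hence $T>1$, $\kappa=F(T)$, and
$$\int_0^TF-\frac12\int_0^2F=TF(T).$$
For $d=3$ this reads $T^3=4$. For $d=2$ and $T=2\sin\phi$ it reads $2\phi-\sin2\phi=\pi/2$. These equations give the values in Section 2.

In the plane we need (3) for all sets.

**Lemma 3.1.** *If $d=2$, then $e(Y)\le\kappa|Y|$ for every measurable $Y\subset[0,2]$.*

**Proof.** Halve all lengths, which does not change $e(Y)/|Y|$. Now $F(t)=(1-t^2)_+^{1/2}$, the maximizer is $T=0.91477\ldots$, and $\kappa=F(T)=0.40397\ldots$. Removing $Y\setminus[0,T]$ decreases $e(Y)$ by at most $\int_{Y\setminus[0,T]}F\le\kappa|Y\setminus[0,T]|$. So we may assume $Y\subset[0,T]$.

Let $I=[0,\frac12]$ and $J=(\frac12,T]$. The kernel vanishes on $J\times J$. For $t\in I$ and $s\in J$ put
$$\beta(t,s)=\tfrac34\mathbf 1\{F(t+s)>\kappa\}+\tfrac14\mathbf 1\{F(t+s)<F(s)-\kappa\},$$
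$$m(t)=\int_J\beta(t,s)k(t+s)\,ds+\frac12\int_Ik(t+t')\,dt' .$$
The substitution $y=F(t+s)$ gives $\int_I(1-\beta(t,s))k(t+s)\,dt=\kappa$. Hence, with $Y_1=Y\cap I$ and $Y_2=I\setminus Y$,
$$e(Y)-\kappa|Y|\le\int_{Y_1}(m-\kappa)-\frac12\iint_{Y_1\times Y_2}k(t+t'). \tag{4}$$
Equality holds for $Y=[0,T]$, so $\int_I(m-\kappa)=0$.

Suppose that $|m-\kappa|\le1/16$ on $I$. Since $\int_It\,dt=1/8$ and $k(t)\ge t$ on $(0,1)$,
$$\frac18\int_{Y_1}(m-\kappa)=\iint_{Y_1\times Y_2}\big[(m(t)-\kappa)t'-(m(t')-\kappa)t\big]\le\frac1{16}\iint_{Y_1\times Y_2}k(t+t').$$
Then the right side of (4) is nonpositive, as required.

It remains to bound $m$. The difference $F(s)-F(t+s)$ increases with $s\in[0,1-t]$. When it equals $\kappa$, computing the midpoint of the corresponding chord of the unit circle gives
$$F(t+s)=y(t):=t\sqrt{(t^2+\kappa^2)^{-1}-1/4}-\kappa/2 .$$
The function $y$ increases on $I$. Thus $m=m_1+m_2$, where
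$$m_1=\tfrac12F(t)-\tfrac12F(t+\tfrac12)+\tfrac34\big(F(t+\tfrac12)-\kappa\big)_+,\qquad m_2=\tfrac14\min\{y(t)_+,F(t+\tfrac12)\}.$$
The function $m_1$ decreases on $[0,T-\frac12]$. Since $y(0.38)<F(0.88)$, the function $m_2$ is nondecreasing on $[0,0.38]$. To four decimals,

| $t$ | $0$ | $0.15$ | $0.25$ | $0.38$ | $T-\frac12$ |
|---|---|---|---|---|---|
| $m_1$ | 0.4135 | 0.3813 | 0.3465 | 0.2783 | 0.2530 |
| $m_2$ | 0 | 0.0345 | 0.0773 | 0.1141 | 0.1010 |

On $[0.38,T-\frac12]$ we have $\kappa/4\le m_2\le F(0.88)/4<0.119$. On $[T-\frac12,\frac12]$ the function $m=\frac12F(t)-\frac14F(t+\frac12)$ increases to $\sqrt3/4$. Altogether $0.35\le m\le0.462$, so $|m-\kappa|\le1/16$. □

**Lemma 3.2.** *Let $d\ge2$ and $\kappa'>\kappa$. There is a smooth positive function $w$ on $[0,2]$ such that*
$$\int_0^2k(t+t')\frac{w(t)}{w(t)+w(t')}\,dt'<\kappa',\qquad0\le t\le2 .$$

**Proof.** We use a regularized iteration of the kind familiar from matrix scaling. Let $\sigma(x)=(1+e^{-x})^{-1}$ and $\varepsilon>0$. For real $u\in C[0,2]$, let $\mathcal Tu(t)$ be the unique solution $y$ of
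$$\int_0^2k(t+t')\,\sigma(u(t')-y)\,dt'=\kappa+\varepsilon y. \tag{5}$$
Since $0<\sigma'\le1/4$, the map $\mathcal T$ is a contraction of $C[0,2]$ with constant $(1+4\varepsilon)^{-1}$. Let $u$ be its fixed point. We claim that
$$e(\{u>y\})\le\kappa|\{u>y\}|\quad\text{for all }y. \tag{6}$$

For $d=2$ this follows from Lemma 3.1. For $d\ge3$ the density $k$ is log-concave. If $u_0$ is unimodal, then by (A1) the left side of (5), formed with $u_0$, is unimodal in $t$ for each $y$. The set $\{\mathcal Tu_0>y\}$ is a superlevel set of this function, hence an interval. So $\mathcal T$ preserves unimodality, the fixed point is unimodal, and (6) follows from (3).

Fix $0<\beta<1$ with $3\beta<\kappa'-\kappa$, and put $\phi=e^{\beta u}$. For $x\ge0$ we have $e^{\beta x}\sigma(-x)+\sigma(x)\le1+\beta$. Multiply the fixed point equation by $\phi(t)$, integrate and symmetrize. Integrating (6) over the levels, we obtain
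$$\int\phi\,(\kappa+\varepsilon u)\le\frac{1+\beta}2\iint k(t+t')\min\{\phi(t),\phi(t')\}\le(1+\beta)\kappa\int\phi .$$
Thus $z=\varepsilon u$ satisfies $\int e^{\beta z/\varepsilon}(z-\beta\kappa)\le0$.

By (5), $|z|\le1$. Moreover, whenever $z(t_1)\ge z(t_2)$,
$$z(t_1)-z(t_2)\le\|k(t_1+\cdot)-k(t_2+\cdot)\|_{L_1}.$$
So if $\max z\ge3\beta$, then $z\ge2\beta$ on an interval whose length does not depend on $\varepsilon$. The last integral would then be at least $ce^{2\beta^2/\varepsilon}-4e^{\beta^2/\varepsilon}$, which is positive for small $\varepsilon$.

Hence $z<3\beta$ for small $\varepsilon$. By (5), $w=e^{-u}$ satisfies the required inequality, and so does a close smooth approximation of it. □

## 4. Averages of radial projections

Let $P_a$ be the orthogonal projection of $L_2(\mathbf R^d)$ onto the functions radial about $a$. It is the average over rotations about $a$, so it commutes with functions of $\Lambda$ and of $|x-a|$.

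Fix $\nu>\kappa$ and $0<\eta<1/4$. In this section and in the proof of Lemma 5.2, $n=\lfloor\nu N\rfloor$. Fix also two functions with values in $[0,1]$:

- $\chi\in C_c^\infty(\eta/2,2)$, equal to $1$ exactly on $[\eta,1]$;
- $V\in C^\infty(\mathbf R^d)$, vanishing exactly on $\bar B$ and equal to $1$ for $|x|\ge2$.

We shall choose a smooth radial probability density $\rho$ with compact support in $1<|a|<2$, and a function $v\in C_c^\infty(0,\infty)$ with $0\le v\le1$. Write $\mathbf E$ for integration against $\rho(a)\,da$, and $v_a$ for multiplication by $v(|x-a|)$. Put
$$M_a=\chi(\Lambda/\lambda)P_a,\qquad S=\mathbf E\,M_av_a^2M_a,\qquad U=V+1-\chi(\Lambda/\lambda).$$

**Lemma 4.1.** *For $\|f\|\le1$ and every interval $I$,*
$$\mathbf E\|M_af\|^2\le C\lambda^{1-d},\qquad\mathbf E\|M_af\|^4\le C\lambda^{1/2-d},\qquad\|v_aP_a\mathbf 1_I(\Lambda)\|_{HS}^2\le C|I| .$$

**Proof.** By Plancherel's theorem,
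$$\|M_af\|^2=c\int_0^\infty\chi(\tau/\lambda)^2\Big|\int e^{i\tau a\cdot\omega}\hat f(\tau\omega)\,d\omega\Big|^2\tau^{d-1}d\tau .$$
The first inequality of (A2) gives the first bound. The second, together with Minkowski's inequality, gives $\mathbf E\|M_af\|^6\le C\lambda^{-d}$. The fourth moment bound follows by the Cauchy–Schwarz inequality.

On radial functions, $\Lambda$ is diagonalized by the unitary Hankel transform of $L_2(0,\infty)$. Its kernel $\sqrt{t\tau}J_{d/2-1}(t\tau)$ is bounded, which gives the Hilbert–Schmidt bound. □

**Lemma 4.2.** *One can choose $\rho$, $v$ and constants $C_0,c_0>0$ such that, for large $\lambda$, the operator $H_*=nS+C_0U$ satisfies*
$$H_*\ge c_0,\qquad v_a\big(1+M_aH_*^{-1}M_a\big)v_a\le1-c_0\quad(a\in\operatorname{supp}\rho).$$

**Proof.** *The symbol of $S$.* Put $z=(x+y)/2$. Since $|x-a|^2-|y-a|^2=2(x-y)\cdot(z-a)$, the kernel of $v_aP_av_a$ is
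$$\frac{v(|x-a|)\,v(|y-a|)}{2\pi|S^{d-1}|\,|x-a|^{d-2}}\int_{\mathbf R}e^{i\theta(x-y)\cdot(z-a)}d\theta .$$
Integrate against $\rho(a)\,da$ and substitute $\xi=\theta(z-a)$, $a=z-t\xi/|\xi|$, with $t\in\mathbf R$. Then $da\,d\theta=|t|^{d-2}|\xi|^{1-d}dt\,d\xi$. The resulting amplitude is smooth for $\xi\ne0$, homogeneous of degree $1-d$, and compactly supported in $(x,y)$. Hence $\mathbf E\,v_aP_av_a$ is a classical pseudodifferential operator. Setting $x=y$ in the amplitude and using (A3), we get $nS=\operatorname{Op}(s)+O(1/\lambda)$, where
$$s(x,\tau\omega)=\chi(\tau)^2\tau^{1-d}s_0(x,\omega),\qquad s_0(x,\omega)=\nu|B^{d-1}|\int_{\mathbf R}\rho(x-t\omega)\,v(|t|)^2dt .$$

*The choice of $\rho$ and $v$.* Take $c_1>0$ with $\kappa'=(1-3c_1)\nu>\kappa$. Extend the function $w$ of Lemma 3.2 to a smooth positive function on $[0,3]$, and scale it so that $w<c_1$. Let $\rho$ be supported in $1<|a|<1+\varepsilon_0$. Choose $v$ with $v^2\le c_1$ everywhere and $v(|x-a|)^2=w(|x-a|)$ for $x\in\bar B$, $a\in\operatorname{supp}\rho$.

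For $x\in\bar B$ let $b_R=(R^2-|x|^2+(x\cdot\omega)^2)^{1/2}$ and $b=b_1$. Changing variables along the line gives, with $R=|a|$,
$$s_0(x,\omega)=\frac{\nu|B^{d-1}|}{|S^{d-1}|}\,\mathbf E\,\frac{w(b_R+x\cdot\omega)+w(b_R-x\cdot\omega)}{R^{d-2}b_R}.$$
The reciprocal of the integrand is continuous up to $R=1$. Therefore, as $\varepsilon_0\to0$,
$$\frac1{s_0}\to q_0:=\frac{|S^{d-1}|}{\nu|B^{d-1}|}\cdot\frac b{w(b+x\cdot\omega)+w(b-x\cdot\omega)}\quad\text{uniformly on }\bar B\times S^{d-1}.$$

If $|a|=1$, $a\cdot\omega\le0$ and $x=a+t\omega$, then $b=-a\cdot\omega$ and $x\cdot\omega=t-b$. The measure $|S^{d-1}|\,b\,d\omega$ on this hemisphere projects to Lebesgue measure on $B^{d-1}$. Hence
$$w(t)\int_{a\cdot\omega\le0,\ a+t\omega\in\bar B}q_0(a+t\omega,\omega)\,d\omega=\frac1\nu\int_0^2\frac{k(t+t')\,w(t)}{w(t)+w(t')}\,dt'<1-3c_1 .$$
For $|a|>1$ and $t\ge0$, the condition $a+t\omega\in\bar B$ forces $a\cdot\omega<0$. Compactness and the reverse Fatou lemma now allow us to fix $\varepsilon_0$ so that
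$$v(t)^2\int_{a+t\omega\in\bar B}\frac{d\omega}{s_0(a+t\omega,\omega)}\le1-3c_1\qquad(a\in\operatorname{supp}\rho,\ t>0). \tag{7}$$

*The choice of $C_0$.* The symbol $u$ of $U$ vanishes only for $x\in\bar B$, $\eta\le|\xi|\le1$. There $s\ge s_0>0$. Also $u\ge1$ outside a compact set. So for every $C_0>0$ the symbol $s+C_0u$ has a positive lower bound. By (A3), $H_*\ge c$ and
$$v_aM_aH_*^{-1}M_av_a=P_a\operatorname{Op}(q_a)P_a+O(1/\lambda),\qquad q_a=\frac{v(|x-a|)^2\chi(|\xi|)^2}{s+C_0u}.$$
The integrals $\int q_a(a+t\omega,\tau\omega)\,d\omega$ are continuous in $(a,t,\tau)\in\operatorname{supp}\rho\times[0,\infty)\times\mathbf R$ and have a common compact support. As $C_0\to\infty$ they decrease. By (7) and the evenness of $s_0$ in $\omega$, their limit is at most $1-3c_1$. By compactness we can fix $C_0$ so that they are all at most $1-2c_1$.

*Passage to radial functions.* Let $\lambda_j\to\infty$ and $a_j\to a$, and let $g_j$ be unit vectors radial about $a_j$. Translate $a_j$ to the origin and pass to a defect measure, as in (A3). This measure has mass at most one and is rotation invariant. It is supported where $\xi$ is parallel to $x$, because the operators $x_i\partial_l-x_l\partial_i$ annihilate radial functions. It is therefore a mixture of uniform measures on the orbits $\{(t\omega,\tau\omega):\omega\in S^{d-1}\}$. Consequently
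$$\limsup_j\operatorname{Re}\langle\operatorname{Op}(q_{a_j})g_j,g_j\rangle\le1-2c_1 .$$
Adding $v_a^2\le c_1$ proves the lemma, with $c_0=\min(c,c_1/2)$. □

## 5. The choice of centers and the upper bounds

Put $\delta=(\log\lambda)^{-2}$. For a bounded operator $X$ define
$$[X]=\sup_{t\ne0}|t|^{-1}\|e^{it\Lambda}Xe^{-it\Lambda}-X\| .$$
This seminorm satisfies the Leibniz inequality, and $[X^{-1}]\le\|X^{-1}\|^2[X]$. Multiplication by $e^{i\xi\cdot x}$ has seminorm at most $|\xi|$, so Fourier inversion gives $[V]+[v_a]\le C$. Since $[M_a]=0$, Lemma 4.1 and the Cauchy–Schwarz inequality give
$$\|S\|+[S]\le C\lambda^{1-d}. \tag{8}$$

**Lemma 5.1.** *Let $\varepsilon>0$ and let $\lambda$ be large. There is a finite set $\mathcal U$ in the unit ball of $L_2(\mathbf R^d)$, with $\log|\mathcal U|\le(\log\lambda)^C$, that has the following property. If $X=X^*$, $\|X\|+[X]\le\delta^{-3}$, and $\langle Xf,f\rangle\le\varepsilon$ for all $f\in\mathcal U$, then*
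$$v_aM_aXM_av_a\le2\varepsilon\qquad(a\in\operatorname{supp}\rho).$$

**Proof.** The operator $X_a=v_aM_aXM_av_a$ has $[X_a]\le C\delta^{-3}$. Take a real $\phi_0\in C_c^\infty(0,1)$ with $\int\phi_0^2=1$, and put $\phi(s)=\delta^2\phi_0(\delta^4s)$. Then
$$\int\phi(\Lambda-s)X_a\phi(\Lambda-s)\,ds=\frac1{2\pi}\int|\hat\phi(t)|^2e^{it\Lambda}X_ae^{-it\Lambda}dt=X_a+O(\delta).$$
Also $\int\phi(\Lambda-s)^2ds=1$. So it suffices to ensure $\langle Xg,g\rangle\le\varepsilon+O(\delta)$ on the images of the unit ball under the operators
$$M_av_a\mathbf 1_I(\Lambda),\qquad I=[j\delta^{-4},(j+2)\delta^{-4}],\quad j=0,1,\dots$$

If $I\subset[3\lambda,\infty)$, the operator has norm $O(1/\lambda)$ and there is nothing to prove. Each of the other $O(\lambda)$ operators has at most $C\delta^{-12}$ singular values above $\delta^4$, by Lemma 4.1. Its image therefore has a $2\delta^4$-net with at most $\exp(C\delta^{-13})$ elements.

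Changing $a$ translates the image, whose elements have spectrum in $|\xi|\le2\lambda$. Let $\mathcal U$ be the union of these nets as $a$ runs over a $\lambda^{-2}$-net of $\operatorname{supp}\rho$. Every $g$ in question is within $3\delta^4$ of $\mathcal U$, and the claim follows. □

The next lemma is the main step. Choosing summands one at a time while controlling a resolvent is an idea of Batson, Spielman and Srivastava [1]; see also [12]. Here the summands have infinite rank, and at each step we exchange one copy of $S$ for one of them.

**Lemma 5.2.** *Let $\nu'>\kappa$ and $0<\eta<1/4$. For large $\lambda$ there is a collection $A$ of at most $\nu'N$ points such that every $f\in L_2(\mathbf R^d)$ with spectrum in $\eta\lambda\le|\xi|\le\lambda$ satisfies*
$$\|f\|^2\le\lambda^d\Big(\sum_{a\in A}\|P_af\|^2+\int_{|x|>1}|f|^2\Big).$$

**Proof.** Fix $\nu\in(\kappa,\nu')$ and use the objects of Section 4.

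*The first $n$ centers.* For $0\le j\le n$ put
$$R_j=\Big(\delta+C_0U+(n-j)S+\sum_{i\le j}M_{a_i}^2\Big)^{-1}.$$
Then $R_0\le H_*^{-1}$ and $\|R_j\|\le\delta^{-1}$. By (8), $[R_j]\le C\delta^{-2}$. Take $\mathcal U$ from Lemma 5.1 with $\varepsilon=c_0/4$. We choose the points inductively so that
$$\sum_{f\in\mathcal U}\exp\big(\lambda^{1/5}\langle(R_j-R_0)f,f\rangle\big)\le(1+1/n)^j|\mathcal U|. \tag{9}$$
This holds for $j=0$. Whenever it holds, $\langle(R_j-R_0)f,f\rangle\le\lambda^{-1/5}\log(e|\mathcal U|)\le c_0/4$ on $\mathcal U$. Lemmas 4.2 and 5.1 then give
$$v_a(1+M_aR_jM_a)v_a\le1-c_0/2\qquad(a\in\operatorname{supp}\rho). \tag{10}$$

Suppose that (9) holds for some $j<n$, and let $R=(R_j^{-1}-S)^{-1}$. Then $\|R\|\le\delta^{-1}$ and $0\le R-R_j\le C\delta^{-2}\lambda^{1-d}$. By (10), $v_a(1+M_aRM_a)v_a\le1$. Equivalently,
$$(1+M_aRM_a)^{-1}\ge v_a^2 .$$
Draw $a_{j+1}=a$ with density $\rho$. The identity
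$$R_{j+1}=R-RM_a(1+M_aRM_a)^{-1}M_aR$$
shows that
$$\mathbf ER_{j+1}\le R-RSR\le(R^{-1}+S)^{-1}=R_j .$$

For $f\in\mathcal U$, the increment $y=\langle(R_{j+1}-R_j)f,f\rangle$ thus has $\mathbf Ey\le0$. It also satisfies
$$-\|M_aRf\|^2\le y\le C\delta^{-2}\lambda^{1-d}.$$
Lemma 4.1 gives $\mathbf Ey^2\le C\delta^{-4}\lambda^{1/2-d}$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbf E\exp(\lambda^{1/5}y)\le1+C\delta^{-4}\lambda^{9/10-d}\le1+1/n .$$
Some choice of $a_{j+1}$ therefore preserves (9). In particular, we reach (10) with $j=n$.

*The remaining centers.* Let $H=C_0U+\sum_{i\le n}M_{a_i}^2$, and let $\Pi$ be its spectral projection for $[0,\delta]$. Then $\Pi\le2\delta R_n$. By (10) and Lemma 4.2, the positive operators $Y_a=\Pi M_av_a^2M_a\Pi$ satisfy
$$\|Y_a\|=\|v_aM_a\Pi M_av_a\|\le2\delta,\qquad n\mathbf EY_a=\Pi(H_*-C_0U)\Pi\ge(c_0-\delta)\Pi .$$
Lemma 4.1 gives $\operatorname{tr}S\le C\lambda$, so $\operatorname{rank}\Pi\le C\lambda^d$.

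Draw $m=\lfloor(\nu'-\nu)N\rfloor$ independent points $a'_i$ with density $\rho$. By (A4), the inequality $\sum_iY_{a'_i}\ge c\Pi$ fails with probability at most $C\lambda^de^{-c/\delta}=o(1)$. Fix points for which it holds. For every $f$,
$$\|f-\Pi f\|^2\le\delta^{-1}\langle Hf,f\rangle,\qquad c\|\Pi f\|^2\le2\sum_i\|M_{a'_i}f\|^2+2m\|f-\Pi f\|^2 .$$
For $f$ as in the lemma we have $M_af=P_af$ and $\langle Uf,f\rangle\le\int_{|x|>1}|f|^2$. Since $m/\delta=o(\lambda^d)$, the points $a_i$ and $a_i'$ together have the required property. □

**Proof of Theorem 2.2 (upper bound).** Let $f$ have norm at most one and spectrum in $|\xi|\le(1-\eta)\lambda$. We approximate it on $B'=(1-\eta)B$. Take $\phi\in C_c^\infty(\eta,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[2\eta,1-\eta]$. Put $\Phi=\phi(\Lambda/\lambda)$.

The convolution kernel of $\Phi$ has $L_1$ norm $O(\lambda^{-\infty})$ outside the ball of radius $\eta$. For $\psi\in L_2(B')$, Lemma 5.2 therefore gives
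$$|\langle\Phi f,\psi\rangle|^2\le\|\Phi\psi\|^2\le\lambda^d\sum_{a\in A}\|P_a\Phi\psi\|^2+O(\lambda^{-\infty})\|\psi\|^2 .$$
By the Hahn–Banach and Riesz theorems,
$$\Phi f=\sum_{a\in A}\lambda^{d/2}\Phi P_ah_a+O(\lambda^{-\infty})\quad\text{in }L_2(B'),\qquad\|h_a\|\le1 .$$
Each term is continuous and radial about its center.

The remainder $f_0=f-\Phi f$ has spectrum in $|\xi|\le2\eta\lambda$. Let $\phi_1$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $x\in B$,
$$f_0(x)=c\int_{|y|\le2}f_0(y)\int_0^\infty\phi_1\Big(\frac\tau{\eta\lambda}\Big)\tau^{d-1}\int e^{i\tau(x-y)\cdot\omega}d\omega\,d\tau\,dy+O(\lambda^{-\infty}).$$
Replace $d\omega$ by a positive cubature formula of degree $\lceil50\eta\lambda\rceil$, as in (A5). Since $\tau|x-y|\le9\eta\lambda$, Taylor's formula shows that the error is exponentially small. We obtain at most $C_d(\eta\lambda)^{d-1}$ ridge functions $G_i(x\cdot\omega_i)$ with fixed directions, where $|G_i|\le C\lambda^d$ and $|G_i'|\le C\lambda^{d+1}$.

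Following [11], we make these functions radial by using distant centers. Replacing $x\cdot\omega_i$ by $|x+e^\lambda\omega_i|-e^\lambda$ adds another exponentially small error.

In total we have used at most $\nu'N+C_d(\eta\lambda)^{d-1}$ centers, independent of $f$. Dilate $B'$ to $B$, which turns the bandwidth into $(1-\eta)^2\lambda$, and take $\eta$ and $\nu'-\kappa$ small. This gives the number of centers in the theorem. All terms have norm $O(\lambda^d)=o(n^3)$, so (1) holds. □

**Proof of Theorem 2.1 (upper bound).** Put $\lambda=(n/(\gamma_d+\varepsilon))^{1/(d-1)}$. Truncating the Fourier transform shows that $\operatorname{dist}(W^r,\mathcal E_\lambda)\le\lambda^{-r}$. Apply Theorem 2.2(1) and let $\varepsilon$ tend to zero sufficiently slowly. □

## 6. A region of phase space seen through short intervals

For $(x,\omega)\in B\times S^{d-1}$, let $b=(1-|x|^2+(x\cdot\omega)^2)^{1/2}$ be the half-length of the chord through $x$ in the direction $\omega$. For a nonempty open set $\Omega\subset B\times S^{d-1}$ put
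$$\mu(\Omega)=\frac1{2|B^{d-1}|}\iint_\Omega dx\,d\omega .$$
Let $I_\Omega(a)$ be a shortest closed interval containing all numbers $|t|$ for which $(a+t\omega,\omega)\in\Omega$ for some $\omega$. Let $\ell_\Omega(a)$ be its length. We shall use
$$\Omega_T=\{(x,\omega):|x\cdot\omega|<\min(b,T-b)\},$$
the set on which both ends of the chord are closer to $x$ than $T$. Integration along chords gives $\mu(\Omega_T)=e([0,T])$.

**Lemma 6.1.** *Let $T$ be a maximizer in (2).*

1. *For every $a\in\mathbf R^d$ we have $\ell_{\Omega_T}(a)\le T=\mu(\Omega_T)/\kappa$.*
2. *Given $\varepsilon,\theta>0$, there are $\Omega$ and $c>0$ such that $\sum_{i\le n}\ell_\Omega(a_i)\le(1-c)\,n\mu(\Omega)/\kappa$ whenever at least $\theta n$ of the points satisfy $\big||a_i|-1\big|\ge\varepsilon$.*

**Proof.** Let $x=a+t\omega$ and $(x,\omega)\in\Omega_T$. If $|a|\le1$, then $a$ lies on the chord, so $|t|<T$.

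If $|a|>1$, then $|a\cdot\omega|=m(b)$, where $m(b)=(|a|^2-1+b^2)^{1/2}$ is 1-Lipschitz in $b$. Since $\min(b,T-b)=T/2-|b-T/2|$,
$$\big||t|-m(T/2)\big|\le|x\cdot\omega|+|m(b)-m(T/2)|<T/2. \tag{11}$$
This proves part 1. The argument gives $\ell_{\Omega_T}\le T$ for every $T>0$.

For part 2 take a small $\sigma>0$ and put
$$\Omega=\Omega_T\cup\big(\Omega_{T+\sigma}\cap\{b>T/2+\sqrt\sigma\}\big).$$
The set $\Omega_{T+\sigma}\setminus\Omega$ meets only chords with $T/2<b\le T/2+\sqrt\sigma$, each in length at most $2\sigma$. Since $T$ is a maximizer, it follows that $\mu(\Omega)=\kappa(T+\sigma)+o(\sigma)$.

Every center has $\ell_\Omega(a)\le T+\sigma$. If $|a|\le1-\varepsilon$, then $|t|\le T+\sigma-\varepsilon\le T$. If $|a|\ge1+\varepsilon$, then $m'\le(1+\varepsilon)^{-1}$ on $[0,1]$. At the added points the left side of (11) is then at most
$$\frac T2+\sigma-\frac{\varepsilon\sqrt\sigma}{1+\varepsilon}\le\frac T2 .$$
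In both cases $\ell_\Omega(a)\le T$. So the mean of the numbers $\ell_\Omega(a_i)$ is at most $T+(1-\theta)\sigma$. For small $\sigma$ this is less than $\mu(\Omega)/\kappa$. □

Now fix $\Omega$ and $0<\varepsilon<1/4$, and let
$$\tilde\Omega=\{(x,\tau\omega):(x,\omega)\in\Omega,\ 1<\tau<1+\varepsilon\}.$$
Choose $q\in C_c^\infty(\tilde\Omega)$ with $0\le q\le1$ and $\int q^4>(1-\varepsilon)|\tilde\Omega|$. Choose $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$, equal to $1$ near the $x$-projection of $\operatorname{supp}q$. Put $Q=\operatorname{Op}(q)\zeta$.

By (A3), $Q-\operatorname{Op}(q)=O(\lambda^{-\infty})$ between any two Sobolev spaces. Moreover, for large $\lambda$,
$$\|Q\|\le1+o(1),\qquad\|Q\|_{HS}^2\le C\lambda^d,\qquad\|QQ^*\|_{HS}^2\ge(1-\varepsilon)\frac{\varepsilon\lambda}\pi\,\mu(\Omega)N. \tag{12}$$

**Lemma 6.2.** *For large $\lambda$ and every $a\in\mathbf R^d$ there is a subspace $Z_a\subset L_2(\mathbf R^d)$ with*
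$$\dim Z_a\le\frac{\varepsilon\lambda}\pi\big(\ell_\Omega(a)+\varepsilon\big)$$
*such that $Qg$ lies within $O(\lambda^{-\infty})\|g\|_B$ of $Z_a$ for every $g$ radial about $a$. The estimate is uniform in $a$.*

**Proof.** Let $\sigma>0$ be small, with $4\sigma$ less than the distance from $\operatorname{supp}\zeta$ to the sphere. Let $I=I_\Omega(a)$ and let $I'$ be its $\sigma$-neighborhood. Take a smooth nonnegative partition of unity $\beta_0+\beta_1+\beta_2=1$ on $[0,\infty)$, with derivatives bounded independently of $a$, such that
$$\beta_0=1\text{ on }[0,\sigma],\qquad\operatorname{supp}\beta_0\subset[0,2\sigma],\qquad\operatorname{supp}\beta_1\subset I',\qquad\beta_2=0\text{ on }I .$$
Write $g=G(|x-a|)$ and $g_j=\beta_j(|x-a|)\,g$.

If $\zeta g_0\ne0$, then $g_0$ is supported in $B$. Up to a negligible error, $Qg_0$ then equals $\operatorname{Op}(q)g_0$, which depends only on $\hat g_0(\xi)$ for $|\xi|\le2\lambda$. In this range, Taylor expansion shows that $e^{ia\cdot\xi}\hat g_0(\xi)$ is within $Ce^{-c\lambda}\|g\|_B$ of a polynomial in $|\xi|^2$ of degree at most $25\sigma\lambda$. So $g_0$ contributes at most $25\sigma\lambda+1$ dimensions.

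For $g_1$ and $g_2$, only the values of $G$ on $\{|x-a|:x\in\operatorname{supp}\zeta\}\cap[\sigma,\infty)$ matter. Set $G=0$ elsewhere. The corresponding spheres meet $B$ in area at least $c$, so $\|G\|_{L_2(\mathbf R)}\le C\|g\|_B$. Expand $G$ in a Fourier series on $I'$ for $g_1$, and on $[|a|-1,|a|+1]$ for $g_2$. The operator $Q$ maps a single harmonic to
$$\Big(\frac\lambda{2\pi}\Big)^d\iint e^{i\lambda(x-y)\cdot\xi+i\tau|y-a|}\,q(x,\xi)\,\zeta(y)\beta_j(|y-a|)\,dy\,d\xi. \tag{13}$$

Call the harmonic *exceptional* if $j=1$ and $\lambda<|\tau|<(1+\varepsilon)\lambda$. For every other harmonic, the point
$$\Big(y,\ \frac\tau\lambda\,\frac{y-a}{|y-a|}\Big)$$
lies outside $\tilde\Omega$ wherever the amplitude is nonzero. Since $\operatorname{supp}q$ is a compact subset of $\tilde\Omega$, the gradient of the phase in $(\xi,y)$ then has length at least $c(\lambda+|\tau|)$. The derivatives of $|y-a|$ are bounded uniformly in $a$ for $|y-a|\ge\sigma$. Integration by parts therefore bounds (13) by $O((\lambda+|\tau|)^{-\infty})$. The sum over all these harmonics is negligible.

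There are at most $\varepsilon\lambda(\ell_\Omega(a)+2\sigma)/\pi+2$ exceptional harmonics. Add their images to the space obtained from $g_0$, and take $\sigma$ small. □

## 7. The lower bounds

Suppose that $A=(a_1,\dots,a_n)$ satisfies
$$\sum_{i\le n}\big(\ell_\Omega(a_i)+\varepsilon\big)\le(1-2\varepsilon)\,\mu(\Omega)N. \tag{14}$$
In particular $n\le C\lambda^{d-1}$. Let $\Pi_A$ be the orthogonal projection onto the complement of $Z=\sum_iZ_{a_i}$. By (12) and Lemma 6.2,
$$\|\Pi_AQQ^*\|_{HS}^2\ge\|QQ^*\|_{HS}^2-\|Q\|^4\dim Z\ge c\lambda^d. \tag{15}$$
Lemma 6.2 and condition (1) also give
$$\|\Pi_AQg\|=O(\lambda^{-\infty})\quad\text{uniformly for }g\in\mathcal R^K(A). \tag{16}$$

**Proof of Theorem 2.1 (parts 2 and 3).** Assume (14). By (12) and (15),
$$\|\Pi_AQ\|\ge\|\Pi_AQQ^*\|_{HS}/\|Q\|_{HS}\ge c .$$
So there is a unit vector $h=\Pi_Ah$ such that $\psi=Q^*h$ has norm at least $c/2$. The function $\psi$ is supported in $B$. By (16), $\langle g,\psi\rangle=O(\lambda^{-\infty})$ for $g\in\mathcal R^K(A)$.

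The function $\operatorname{Op}(q)^*h$ has spectrum in $|\xi|\le(1+\varepsilon)\lambda$, and it differs negligibly from $\psi$ in every Sobolev norm. Hence
$$\|(1-\Delta)^{r/2}\psi\|\le(1+o(1))\big((1+\varepsilon)\lambda\big)^r\|\psi\| .$$
Let $f=\psi/\|(1-\Delta)^{r/2}\psi\|$, which belongs to $W^r$. For every $g\in\mathcal R^K(A)$,
$$\|f-g\|_B\ge\frac{|\langle f-g,\psi\rangle|}{\|\psi\|}\ge(1-o(1))\big((1+\varepsilon)\lambda\big)^{-r}. \tag{17}$$

Take $\Omega=\Omega_T$. By Lemma 6.1(1), condition (14) holds for every $A$ with a choice of $\lambda$ satisfying $\gamma_d\lambda^{d-1}=(1+O(\varepsilon))n$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (17) proves part 2.

Suppose that the conclusion of part 3 fails. Then Lemma 6.1(2) applies along a subsequence, with a fixed $\Omega$ and a fixed $c>0$. Condition (14) now holds with $\gamma_d\lambda^{d-1}=(1-c+O(\varepsilon))n$. For small $\varepsilon$, the bound (17) exceeds $(\gamma_d/n)^{r/(d-1)}$ by a constant factor. This proves part 3. □

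**Proof of Theorem 2.2 (lower bound).** Write the given bandwidth as $(1+\varepsilon)\lambda$, where $\varepsilon$ is now the parameter of Section 6. Take it so small that (14) holds with $\Omega=\Omega_T$ for every collection of $n$ points.

We first reduce to finitely many centers. Let $g$ be radial about $a$, and convolve it with a radial mollifier of width $\lambda^{-j}$. Since $\|Q\nabla\|\le C\lambda$, this changes $Qg$ by at most $C\lambda^{1-j}\|g\|_B$. On a fixed ball that contains $\operatorname{supp}\zeta$ and has closure in $B$, the result has the form $G(\varphi_a(x))$. Here
$$\varphi_a(x)=|x-a|-|a|,\qquad|G|+|G'|\le C\lambda^{j(d+1)}\|g\|_B .$$
Extend $G$ by constants to $\mathbf R$.

The function $\varphi_a$ is 2-Lipschitz in $a$, and $\varphi_a=-x\cdot a/|a|+O(1/|a|)$ on $B$. So there is a set $\Gamma$ of at most $\lambda^C$ centers such that $\{\varphi_a:a\in\Gamma\}$ is a uniform $\lambda^{-j(d+2)}$-net for the whole family. Moving $a$ to $\Gamma$ changes $Qg$ by a further $O(\lambda^{-j})\|g\|_B$, and the norm of the function grows by at most a power of $\lambda$. Take $j$ large and apply Lemma 6.2. We find that for every $g\in\mathcal R_n^K$ there is $A\in\Gamma^n$ with $\|\Pi_AQg\|=o(1)$, uniformly in $g$.

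Let $f=\sum_i\theta_i\operatorname{Op}(q)^*e_i$, where $(e_i)$ is an orthonormal basis and the $\theta_i$ are independent standard Gaussian variables. Then $f$ has spectrum in $|\xi|\le(1+\varepsilon)\lambda$, and $\mathbf E\|f\|^2\le C\lambda^d$.

The operator $\Pi_AQ\operatorname{Op}(q)^*$ has norm at most $2$. By (15), its Hilbert–Schmidt norm is at least $c\lambda^{d/2}$. By (A4), for each $A$ the inequality $\|\Pi_AQf\|\ge c'\lambda^{d/2}$ fails with probability at most $Ce^{-c\lambda^d}$. On the other hand, $|\Gamma|^n\le\exp(C\lambda^{d-1}\log\lambda)$.

Some realization, after normalization, therefore belongs to $\mathcal E_{(1+\varepsilon)\lambda}$ and satisfies $\|\Pi_AQf\|\ge c$ for all $A\in\Gamma^n$. For every $g\in\mathcal R_n^K$ and the corresponding $A$,
$$2\|f-g\|_B\ge\|\Pi_AQ(f-g)\|\ge c-o(1).\qquad\square$$

**Proof of Consequence 2.3.** We use the classical construction of functions with vanishing projections; compare [8, 9]. Let $m$ be the least integer with $\binom{m+d-1}{d-1}>n$. Then $m\sim((d-1)!\,n)^{1/(d-1)}$, and some nonzero homogeneous polynomial $P$ of degree $m$ vanishes on $\Theta_n$.

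Fix $\alpha>r$ and put $\psi=P(\partial)(1-|x|^2)_+^{m+\alpha}$. Then $\hat\psi(\xi)$ is a constant multiple of $P(\xi)|\xi|^{-\beta}J_\beta(|\xi|)$, where $\beta=m+\alpha+d/2$. It vanishes on the lines $\mathbf R\omega$, $\omega\in\Theta_n$, so $\psi$ is orthogonal to $\mathcal H(\Theta_n)$. By (A6), as $n\to\infty$,
$$\frac{\|\Lambda^r\psi\|^2}{\|\psi\|^2}\sim\frac{c_*(2\alpha+1-2r)}{c_*(2\alpha+1)}\,m^{2r}.$$
The same asymptotics hold with $(1-\Delta)^{r/2}$ in place of $\Lambda^r$. The coefficient tends to $1$ as $\alpha\to\infty$. Hence
$$\operatorname{dist}(W^r,\mathcal H(\Theta_n))\ge(1-o(1))\big((d-1)!\,n\big)^{-r/(d-1)}.$$
Comparison with Theorem 2.1(1) completes the proof. □

## Appendix. Known results used in the proofs

**(A1)** (Ibragimov [5].) The convolution of a log-concave density on $\mathbf R$ with a nonnegative integrable unimodal function is unimodal. Here *unimodal* means that all superlevel sets are intervals.

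**(A2)** Let $h(y)=\int e^{iy\cdot\omega}\phi(\omega)\,d\omega$ with $\|\phi\|_{L_2(S^{d-1})}\le1$. Then $\int_{|y|\le R}|h|^2\le CR$ [4, Section 7.1]. By the Stein–Tomas theorem [14, Chapter IX], $\|h\|_{L_p(\mathbf R^d)}\le C$ for $p\ge2(d+1)/(d-1)$, and in particular for $p=6$.

**(A3)** (Semiclassical calculus [18, Chapters 4 and 5].) Put
$$\operatorname{Op}(q)f(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}q(x,\xi/\lambda)\hat f(\xi)\,d\xi .$$

- For symbols bounded together with all their derivatives, products and adjoints of operators correspond to products and conjugates of symbols, up to $O(1/\lambda)$ in norm. The same holds for inverses when $|q|\ge c$.
- For such symbols, $\|\operatorname{Op}(q)\|\le\sup|q|+o(1)$. If $q$ is real, then $\operatorname{Re}\operatorname{Op}(q)\ge\inf q-o(1)$.
- If two symbols have disjoint supports and one support is compact, the product of the operators is $O(\lambda^{-\infty})$ between any two Sobolev spaces.
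- We have $\|\operatorname{Op}(q)\|_{HS}^2=(\lambda/2\pi)^d\int|q|^2$. For $q\in C_c^\infty$, the symbol of $\operatorname{Op}(q)\operatorname{Op}(q)^*$ is $|q|^2+O(1/\lambda)$ in the Schwartz topology.
- Let $X$ be a classical pseudodifferential operator of order $m$, with compactly supported kernel and principal symbol $p$. For $\chi\in C_c^\infty(0,\infty)$, we have $\lambda^{-m}\chi(\Lambda/\lambda)X\chi(\Lambda/\lambda)=\operatorname{Op}(\chi^2p)+O(1/\lambda)$.
- Any sequence of unit vectors $g_j$, with $\lambda_j\to\infty$, has a subsequence along which $\langle\operatorname{Op}(q)g_j,g_j\rangle\to\int q\,d\mathfrak m$ for all $q\in C_c^\infty$. The *defect measure* $\mathfrak m$ is positive and has mass at most one. If a semiclassical differential operator annihilates every $g_j$, its principal symbol vanishes on $\operatorname{supp}\mathfrak m$.

**(A4)** (Matrix Chernoff inequality [16].) Let $Y_i$ be independent random matrices of order $D$, with $0\le Y_i\le R$ and $\sum\mathbf EY_i\ge\mu$. Then $\sum Y_i\ge\mu/2$ except with probability at most $De^{-\mu/(8R)}$.

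We also use Gaussian concentration. If $X$ is a Hilbert–Schmidt operator, then $\|\sum\theta_iXe_i\|\ge\frac12\|X\|_{HS}$ except with probability at most $C\exp(-c\|X\|_{HS}^2/\|X\|^2)$.

**(A5)** (Tchakaloff [15].) For every $m\ge1$ there is a cubature formula for $d\omega$ that has positive weights, has at most $C_dm^{d-1}$ nodes, and is exact for polynomials of degree $m$.

**(A6)** (Weber–Schafheitlin integral [17, Section 13.41].) For fixed $s>0$ and $\beta\to\infty$,
$$\int_0^\infty J_\beta(\tau)^2\tau^{-s}d\tau\sim c_*(s)\,\beta^{-s},\qquad c_*(s)=\frac{\Gamma(s/2)}{2\sqrt\pi\,\Gamma((s+1)/2)} .$$
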